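# Adaptive Sampling Classifies Well Even When the CVaR Does Not

Claude

*Autonomous unpublished manuscript*

## Abstract

When labels are noisy and the risk level $\alpha$ is small, the Conditional Value-at-Risk (CVaR) of the logistic loss is minimized by a model that predicts a fair coin. Nevertheless, Ada-CVaR, an adaptive sampling algorithm for this objective, has been observed to match the accuracy of empirical risk minimization (ERM). We ask whether this can be guaranteed, and show that it can. For any sequence of bounded models, convex or not, the averaged output obeys the classical calibration inequality of ERM, with the same sharp calibration function at every $\alpha$. On partition models, the stochastic algorithm attains both the optimal CVaR and the optimal accuracy, whereas small-step SGD on the truncated loss can retain its initial classifier throughout training. In well-specified logistic regression with $N$ samples, the iterates converge to zero, but their weighted *sum* recovers the true parameter up to $O(\alpha+N^{-1/2})$.

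## 1 Introduction

Risk-averse learning replaces the average loss by the CVaR, the average over the worst $\alpha$ fraction of the data. In classification, the CVaR is applied to a surrogate loss, and this can destroy the information that a classifier needs. If $\alpha$ is below twice the Bayes error, the zero score is optimal, and a nearly optimal score can be wrong everywhere.

Curi, Levy, Jegelka and Krause (2020) minimize the CVaR with Ada-CVaR, in which a learner plays against a sampler based on a $k$-Determinantal Point Process (k-DPP). Their Table 1 contains a puzzle. On Phoneme, the standard truncated-loss method (Trunc-CVaR) reaches a CVaR of $0.69\approx\log 2$ and an accuracy of 47%. Ada-CVaR targets the same objective, yet its accuracy is 75%, against 76% for ERM. Is this only because it has not finished optimizing, or does adaptive sampling preserve something that the objective discards?

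We prove that it does. The average score may vanish, but the k-DPP weights record its sign and correct it (Section 4.1). This yields a calibration inequality for the *algorithm*, including at risk levels where none exists for the *objective* (Section 4.3). We then analyze SGD with bandit feedback (Section 5.1), separate it from Trunc-CVaR (Section 5.2), and identify its limit for linear models (Section 5.3).

## 2 Related Work

**Calibration of the CVaR.** Zhang (2004) and Bartlett et al. (2006) bound the excess classification error by a function of the excess *average* surrogate loss. For the CVaR, existing guarantees need a large risk level. The $\nu$-SVM degenerates for small $\nu$ (Crisp and Burges, 1999), and Steinwart (2003) identifies twice the Bayes error as the critical value. Takeda and Sugiyama (2008) handle smaller $\nu$ through a non-convex modification. Closest to our question, Fan et al. (2017, Theorem 1) show that the CVaR is calibrated if $\alpha$ exceeds the optimal normalized surrogate risk. For decreasing losses, they also show that calibration requires $\alpha$ to be at least the Bayes error, provided that ties between the labels have probability zero. Our inequality needs no lower bound on $\alpha$.

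**Reweighting and ERM.** Hu et al. (2018) show that robust and average 0-1 risks share minimizers. Zhai et al. (2021) therefore boost randomized classifiers, assuming deterministic labels. Zhai et al. (2023) show that reweighting and ERM have the same implicit bias for interpolating models. Our interest is in noisy labels, where the robust surrogate problem has a trivial solution.

**Boosting.** Two ideas from boosting guide our analysis. Friedman et al. (2000) interpret AdaBoost as accumulating log-odds until the reweighted labels are uninformative. Agnostic boosters keep misclassified examples at full weight by design (Kalai and Kanade, 2009). We show that the k-DPP sampler has versions of both properties, although it was built for another objective. Splitting the loss into a linear part and a label-free part is standard (Patrini et al., 2016).

## 3 Problem Statement

We have data $(x_i,y_i)\in\mathcal X\times\{\pm1\}$, $i\le N$, and a risk level $\alpha=k/N$ with $1\le k<N$. A score $f$ has losses $L_i(f)=\ell(y_if(x_i))$, where $\ell(m)=\log(1+e^{-m})$. Note that
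$$\ell(ym)=\log2-\tfrac12ym+\log\cosh(m/2).\tag{1}$$
The empirical CVaR is $\hat{\mathbb C}^\alpha(f)=\max_{q\in\mathcal Q^\alpha}q^\top L(f)$, where $\mathcal Q^\alpha$ consists of the probability vectors with entries at most $1/k$. The population CVaR maximizes over densities bounded by $1/\alpha$.

**Calibration.** For a distribution $P$, let $y^\star(x)$ be the more likely label and $\mathrm{err}^\star$ the Bayes error. Let $\Delta(f)$ be the error of $\operatorname{sign}f$ minus $\mathrm{err}^\star$, with ties broken arbitrarily. The classical inequality states that $\psi(\Delta(f))$ is at most the excess logistic risk of $f$, where
$$\psi(m)=\tfrac{1+m}2\log(1+m)+\tfrac{1-m}2\log(1-m)\ \ge\ m^2/2 .$$

**Challenges for Risk-Averse Classification.** Suppose that $\alpha\le2\,\mathrm{err}^\star$. The density
$$\frac{\min_{y'}P(y'\mid x)}{2\,\mathrm{err}^\star\,P(y\mid x)}\tag{2}$$
is at most $1/\alpha$ and makes the labels fair coins. By (1), every score then has CVaR at least $\log2$, so $f=0$ is optimal. The score $-\delta y^\star$ is $\delta$-optimal and has the largest possible error. Thus accuracy cannot be deduced from any bound on the excess CVaR.

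## 4 Calibration of Ada-CVaR

For log-weights $u\in\mathbb R^N$, the diagonal k-DPP selects a $k$-set $I$ with probability proportional to $\prod_{i\in I}e^{u_i}$. Let $q(u)\in\mathcal Q^\alpha$ be its vector of marginals divided by $k$.

> **Algorithm 1: Ada-CVaR.** Set $\hat u_1=0$ and choose $\theta_1\in\Theta$. For $t=1,2,\dots$, with $f_t=f_{\theta_t}$:
>
> 1. **Sampler:** Set $q_t=q(\hat u_t)$ and toss a fair coin. Draw $i_t\sim q_t$ on heads, and uniformly on tails.
> 2. **Sampler:** Set $\hat L_{t,i}=L_i(\theta_t)\mathbf 1\{i=i_t\}/(\frac{q_{t,i}}2+\frac1{2N})$ and $\hat u_{t+1}=\hat u_t+\eta(\hat L_t-\log2)$.
> 3. **Learner:** Set $g_t=\nabla L_{i_t}(\theta_t)$ on heads and $g_t=0$ on tails. Set $\theta_{t+1}=\Pi_\Theta(\theta_t-\gamma g_t)$.
>
> **Output:** the running averages $\bar f_t=S_t/t$, where $S_t=\sum_{s\le t}f_s$.

This is Algorithm 2 of Curi et al. with uniform exploration, an option in their experiments. We fix the exploration probability at $1/2$ and let the learner skip the exploratory draws. Subtracting $\log2$ does not affect $q_t$. These details matter only in Section 5. The present section treats an arbitrary sequence $f_1,\dots,f_T:\mathcal X\to[-B,B]$, with $B\ge1$.

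### 4.1 Sampler ($q$-Player) Analysis

The vector $\hat u_t$ estimates the exact log-weights. By (1), these are
$$u_t(x,y)=\eta\sum_{s<t}\big(\ell(yf_s(x))-\log2\big)=a_t(x)-\tfrac\eta2\,yS_{t-1}(x),\tag{3}$$
where $a_t(x)=\eta\sum_{s<t}\log\cosh(f_s(x)/2)\ge0$ is the same for both labels. We also write $u_t$ for the vector of values on the data. With $e_j$ the elementary symmetric polynomials, define
$$r(w)=\frac{e_k(w)}{e_{k-1}(w)},\qquad \Phi(u)=\frac1k\log\frac{e_k(e^u)}{\binom Nk},\qquad R=\max_{t\le T}\Phi(u_t)\ge0 .$$

We treat training error and test error together, through a distribution $P$ and a reweighting $\rho_t$.

* **Training version.** $P$ is the empirical distribution, $\rho_t(x_i,y_i)=Nq_i(u_t)$, and $\rho_t=0$ elsewhere.
* **Test version.** $P$ is the population, and
$$\rho_t(x,y)=\frac{N+1}k\cdot\frac{e^{u_t(x,y)}}{e^{u_t(x,y)}+r(e^{u_t})}.$$
This is $N+1$ times the probability of drawing $(x,y)$ if it were added to the ground set. Its average over the data is at most $1+1/N$, by Lemma 3(b) in Appendix A.

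The sampler may discard easy examples, but it cannot discard those that the running average gets wrong.

**Lemma 1.** *Let $\lambda=e^{-R}N/(N+1)$. In both versions, if $yS_t(x)\le0$, and $(x,y)$ is a data point in the training version, then*
$$\rho_t(x,y)\ \ge\ e^{-\eta B}\max\{\lambda,\ \rho_t(x,-y)\}.$$

*Proof sketch.* By (3), the log-weight of such an example is at least $-\eta B$. Maclaurin's inequality bounds $r$ in terms of $\Phi$, and the factors involving $k$ cancel. See Appendix B.1. ∎

### 4.2 Learner ($\theta$-Player) Analysis

We measure the learner by its ordinary excess logistic risk on the current reweighting:
$$\epsilon_t=\mathbb E_P[\rho_t\,\ell(yf_t(x))]-\inf_f\mathbb E_P[\rho_t\,\ell(yf(x))].$$
The infimum is over measurable functions. As in the classical inequality, $\epsilon_t$ includes the approximation error.

The quantity $R$ is small if the learner does no worse than the zero model, on which it can always fall back.

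**Lemma 2.** *If $2\eta B\le1$ and $q(u_t)^\top L(f_t)\le\log2$ for all $t$, then $R\le2B\eta^2T$.*

*Proof.* See Appendix B.1. ∎

At the rate $\eta=\sqrt{\log N/(NT)}$ of Curi et al., this gives $R\le2B(\log N)/N$.

### 4.3 Guarantees for Classification

**Theorem 1 (Calibration).** *Let $\eta B\le1$ and $K=(1+1/N)e^{R+\eta B}$. For every $k$ and every sequence of models, in both versions,*
$$\frac1T\sum_{t=1}^T\psi(\Delta(\bar f_t))\le\frac KT\sum_{t=1}^T\epsilon_t+\eta B,\qquad \psi(\Delta(\bar f_T))\le K\sum_{t=1}^T\frac{\epsilon_t}{T-t+1}+\eta B.$$

*Proof sketch.* Fix $x$ and consider the rounds in which the running average is wrong at $x$. The learner's scores in these rounds sum to the wrong sign or to zero. By Lemma 1, the sampler meanwhile favors the correct label essentially as much as $P$ does. Hence these rounds cost the learner as much as they would under ERM. See Appendix B.2. ∎

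When $K=O(1)$ and $\eta$ is small, a learner with $\epsilon_t\le\epsilon$ has excess error $O(\sqrt\epsilon)$ at a typical time, and $O(\sqrt{\epsilon\log T})$ at time $T$. This holds even if $\bar f_t$ is much smaller than the errors of the individual models.

**Sharpness.** The first inequality is sharp at every risk level. Take a single input and $f_t=0$, with ties broken unfavorably. Then $\rho_t=1$, $R=0$ and $\epsilon_t=\psi(\Delta(\bar f_t))$, while $K\to1$ as $N\to\infty$ and $\eta\to0$. We do not claim that the logarithm in the second inequality is necessary.

**Three Classes.** The direct analogue for cross-entropy with three classes is false. Take two equally frequent inputs with label frequencies $(\frac13,\frac13,\frac13)$ and $(\frac23,\frac13,0)$, and let $\alpha\le\frac12$. Let the learner always predict $(\frac13,\frac13,\frac13)$ and $(0.4,0.5,0.1)$, respectively. All losses at the second input are below $\log3$, so its weight and $\epsilon_t$ decay exponentially. Yet the average is always wrong there.

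## 5 Stochastic Learners

We now analyze Algorithm 1 in full, with no assumption on $\epsilon_t$ or $R$.

### 5.1 Partition Models

Let $\mathcal X=\{1,\dots,M\}$ index the cells of a fixed partition, with $M\le N$. Let $f_\theta(x)=\theta_x$ and $\Theta=[-B,B]^M$. Here $\Delta$ and $\mathrm{err}^\star$ refer to the empirical distribution.

**Theorem 2 (Optimal CVaR and Optimal Accuracy).** *Let $\zeta\in(0,1]$, $\Lambda=\log(4NT)$ and $T\ge N\Lambda$. Run Algorithm 1 with $\gamma=B\sqrt{M/T}$ and $\eta=\zeta/(6B\sqrt{NT\Lambda})$. Let $\tau$ be uniform on the integers in $(T/2,T]$. For every data set, every $k$ and every $\theta_1$,*
$$\mathbb E\,\hat{\mathbb C}^\alpha(\bar f_\tau)-\min_\Theta\hat{\mathbb C}^\alpha=O\Big(\frac{B\log(e/\alpha)}\zeta\sqrt{\frac{N\Lambda}T}\Big),$$
$$\mathbb E\,\psi(\Delta(\bar f_\tau))=O\Big(B\sqrt{M/T}+B\zeta+e^{-B}\Big),$$
*with absolute constants.*

*Proof sketch.* The static regret of SGD bounds $R$, and its dynamic regret bounds $\sum_t\epsilon_t$. See Appendix B.3. ∎

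For $B=\log T$ and $\zeta=(N/T)^{1/4}$, both bounds are $\tilde O((N/T)^{1/4})$. For i.i.d. data, a union bound over the $2^M$ sign patterns transfers the accuracy to the population at an additive cost $O(\sqrt{M/N})$, relative to the best classifier on the partition.

### 5.2 The Truncated Baseline

Trunc-CVaR runs projected SGD with uniform sampling and step size $\gamma$ on the objective of Rockafellar and Uryasev (2000),
$$J(\theta,v)=v+\frac1k\sum_i(L_i(\theta)-v)_+,\qquad(\theta,v)\in\Theta\times\mathbb R.$$

**Theorem 3 (Trunc-CVaR Keeps Its Initial Classifier).** *Fix data with both labels in every cell, and let $\alpha<\mathrm{err}^\star$. Fix $\theta_1$ with no zero coordinate, and $v_1\ge\log2$. For every $\delta>0$ there is $c>0$ such that the following holds for all $T$ and all $\gamma\le c/\sqrt T$. With probability at least $1-\delta$, every running average up to time $T$ has the same signs as $\theta_1$.*

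*Proof.* See Appendix B.4. ∎

With $\gamma=c/\sqrt T$, Trunc-CVaR converges to the optimal CVaR by the standard SGD bound. From a symmetric random initialization, however, the classifier that it retains has expected accuracy $1/2$.

### 5.3 Linear Models

Let $f_\theta(x)=\theta^\top x$ with $\|x\|\le1$, and let $\Theta\subset\mathbb R^d$ be the ball of radius $B$. Let $Z$ have rows $z_i=y_ix_i$. We use step sizes $\eta_t$ and $\gamma_t=\kappa\eta_t$, for any fixed $\kappa>0$, with
$$\textstyle\sum_t\eta_t=\infty,\qquad\sum_t\eta_t^2<\infty,\qquad 4NB\eta_t\le1.$$
The $\eta$-weighted average of the iterates is a positive multiple of $\beta_t=\sum_{s<t}\eta_s\theta_s$, so both define the same classifier.

**Assumption 1 (Collapse).** *The $z_i$ span $\mathbb R^d$, and $Z^\top q^\star=0$ for some probability vector $q^\star$ with entries in $(0,1/k)$.*

By (1), this makes $\theta=0$ the unique minimizer of the CVaR.

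**Theorem 4 (Implicit Bias).** *Under Assumption 1, almost surely $\theta_t\to0$, the series*
$$a(x)=\sum_t\eta_t\log\cosh(\theta_t^\top x/2),\qquad\xi=\sum_t\eta_t\big(\hat L_t-L(\theta_t)\big)$$
*converge, and $\beta_t$ converges to the unique minimizer of*
$$G(\beta)=\Phi\Big(\big(a(x_i)+\xi_i-\tfrac12y_i\beta^\top x_i\big)_{i\le N}\Big).$$

*Proof.* See Appendix B.5. ∎

For $k=1$, this is a reweighted form of the AdaBoost objective. The offset $a$ depends on the whole trajectory, but it weights both labels of an input equally. This is enough to recover the true model.

**Theorem 5 (Parameter Recovery).** *Let the data be i.i.d., with $\mathbb E[xx^\top]\succ0$ and $P(y\mid x)=1/(1+\exp(-y\,x^\top\theta^\circ))$. Suppose also that $\eta_t\le\zeta/(N\log N)$ and $\sum_t\eta_t^2\le\zeta^2/(N\log N)$. For every $\delta>0$ there are $c,C>0$, depending only on $P,B,\kappa,\delta$, with the following property. If $\alpha+\zeta+N^{-1/2}\le c$, then with probability at least $1-\delta$, Assumption 1 holds and*
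$$\Big\|\sum_{t=1}^\infty\eta_t\theta_t-\theta^\circ\Big\|\le C\big(\alpha+\zeta+N^{-1/2}\big).$$

*Proof.* See Appendix B.6. ∎

We may take $\zeta=N^{-1/2}$. The initialization is arbitrary, and $\theta^\circ$ need not lie in $\Theta$. The bound *improves* as $\alpha$ decreases, although small $\alpha$ is what makes the objective degenerate.

## 6 Conclusions

Two algorithms that minimize the same convex CVaR objective can return very different classifiers. Truncation can shrink the initial model without changing its decisions. Adaptive sampling remembers the sum of past scores and uses it to correct their average, which restores the calibration guarantee of ERM at every risk level. Our results concern averaged outputs and two classes. They do not cover the last iterate, and our SGD analysis does not cover the momentum and Adam variants used by Curi et al.

## Broader Impact

A small excess surrogate CVaR does not certify that a classifier is useful. Risk-averse systems should be evaluated on their decisions as well as on their tail loss. In the collapsed regime, the averaged scores are close to zero and should not be read as probabilities.

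## A Properties of k-DPP Marginals

We have $\nabla\Phi=q$, so $\Phi$ is 1-Lipschitz in the sup norm. Also $\Phi(0)=0$ and $\Phi(u+c\mathbf1)=\Phi(u)+c$. Write $\operatorname{osc}(u)=\max_iu_i-\min_iu_i$, and let $\operatorname{top}_n(u)$ be the mean of the $n$ largest entries.

**Lemma 3.** *Let $w=e^u$ and $\pi=kq(u)$.*

* **(a)** $r(w)\le\frac{N-k+1}ke^{\Phi(u)}$.
* **(b)** *$r$ is nondecreasing in each coordinate, and $\frac{w_i}{w_i+r(w)}\le\pi_i\le\frac{w_i}{r(w)}$.*
* **(c)** $\pi_i\ge\min\{1,w_i/w_j\}\,\pi_j$.
* **(d)** $|\log q_i(u+v)-\log q_i(u)|\le\operatorname{osc}(v)$.
* **(e)** *If $v\ge0$, then $\Phi(u+v)\le\Phi(u)+\sum_iq_i(u)(e^{v_i}-1)$.*
* **(f)** *If $k\le n\le N$, then $\Phi(u)\ge\operatorname{top}_n(u)-\log(eN/n)$.*

*Proof.* (a) Let $E_j=e_j/\binom Nj$. Maclaurin's inequality $E_{k-1}\ge E_k^{(k-1)/k}$ gives $E_k/E_{k-1}\le e^{\Phi(u)}$.

(b) Let primes denote evaluation at $w_{-i}$, with $e_{-1}=0$. Then
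$$r(w)=\frac{e_k'+w_ie_{k-1}'}{e_{k-1}'+w_ie_{k-2}'}.$$
This is nondecreasing in $w_i$ by Newton's inequality $(e'_{k-1})^2\ge e_k'e_{k-2}'$. Both bounds now follow from
$$\pi_i=\frac{w_ie'_{k-1}}{e_k(w)}=\frac{w_i}{w_i+r(w_{-i})}.\tag{4}$$

(c) Compare $e_k(w)\pi_i=w_ie_{k-1}(w_{-ij})+w_iw_je_{k-2}(w_{-ij})$ with the same formula for $j$.

(d) Shift $v$ so that $\min_i v_i=0$. Since $r$ is monotone and homogeneous of degree one, the odds $w_i/r(w_{-i})$ change by a factor within $e^{\pm\operatorname{osc}(v)}$. Hence so does $\pi_i$.

(e) Raise the coordinates one at a time. Raising $u_i$ multiplies $e_k$ by $1+\tilde\pi_i(e^{v_i}-1)$, where $\tilde\pi_i$ is the current marginal. By (4), the earlier increases can only have lowered it, so $\tilde\pi_i\le\pi_i$.

(f) Keep only the subsets of the top $n$ coordinates. The AM–GM inequality gives $e_k(w)\ge\binom nke^{k\operatorname{top}_n(u)}$. Finally, $\binom nk\ge(n/k)^k$ and $\binom Nk\le(eN/k)^k$. ∎

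## B Omitted Proofs

We write $\mathbb E_t$ for expectation given the history before round $t$. We use $0\le L_i\le2B$, and $e^v-1\le v+v^2$ for $v\in[0,1]$. In Algorithm 1,
$$\mathbb E_t\hat L_t=L(\theta_t),\qquad\mathbb E_tg_t=\tfrac12\sum_iq_{t,i}\nabla L_i(\theta_t),$$
$$\hat L_{t,i}\le4NB,\qquad\mathbb E_t\hat L_{t,i}^2\le8NB^2,\qquad q_t^\top\hat L_t\le4B.\tag{5}$$
If $4NB\eta\le1$, Lemma 3(e) therefore gives
$$\Phi(\hat u_{t+1})\le\Phi(\hat u_t)+\eta(q_t^\top\hat L_t-\log2)+16NB^2\eta^2.\tag{6}$$

We also use the inequality of Freedman (1975). A martingale starting at zero, with increments bounded by $b$ and total conditional variance at most $v$, ever exceeds $s$ in absolute value with probability at most $2\exp(-s^2/(2v+2bs/3))$.

### B.1 Proofs of Lemmas 1 and 2

If $yS_t(x)\le0$, then $yS_{t-1}(x)\le B$. By (3),
$$u_t(x,y)\ge\max\{0,u_t(x,-y)\}-\eta B.$$
The function $\phi(w)=w/(w+r(e^{u_t}))$ satisfies $\phi(w)\ge\min\{1,w/w'\}\phi(w')$. By Lemma 3(a),
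$$\phi(1)\ge\frac k{k+(N-k+1)e^R}\ge\frac{ke^{-R}}{N+1}.$$
Taking $w'=1$ and $w'=e^{u_t(x,-y)}$ proves the test version of Lemma 1. In the training version, Lemma 3(b) gives $Nq_i\ge(N/k)\phi(w_i)\ge e^{-\eta B}\lambda$. Lemma 3(c) gives the comparison with the opposite label.

For Lemma 2, Lemma 3(e) gives
$$\Phi(u_{t+1})-\Phi(u_t)\le\eta^2\sum_iq_i(u_t)L_i(f_t)^2\le2B\eta^2.\qquad∎$$

### B.2 Proof of Theorem 1

Fix $x$, and assume by symmetry that $y^\star(x)=1$. Write $p=P(1\mid x)=(1+m)/2$ and $\rho_\pm=\rho_t(x,\pm1)$. Let $\mathcal E_t\ge0$ be the excess of
$$p\rho_+\ell(f)+(1-p)\rho_-\ell(-f)$$
at $f=f_t(x)$ over its infimum. Then $\mathbb E_x\mathcal E_t=\epsilon_t$. We drop the argument $x$.

**One round.** We claim that
$$S_t\le0\quad\Longrightarrow\quad\psi(m)-\tfrac m2f_t\le K\mathcal E_t+\eta B.\tag{7}$$
The function $F(f)=p\ell(f)+(1-p)\ell(-f)$ has minimum $\log2-\psi(m)$, attained at $f^\star=\log\frac p{1-p}$. By (1),
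$$\psi(m)-\tfrac m2f\le F(f)-F(f^\star)\quad\text{for all }f.\tag{8}$$
If $f_t\ge f^\star$, then (8) at $f^\star$ shows that the left side of (7) is nonpositive. Otherwise, set
$$A=p\big(\ell(f_t)-\ell(f^\star)\big),\qquad A'=(1-p)\big(\ell(-f^\star)-\ell(-f_t)\big).$$
Both are nonnegative, and $A'\le-(1-p)\log(1-p)\le1/e$. For $p=1$, read $f^\star=\infty$ and $A'=0$.

With $\mu=\max\{\lambda,\rho_-\}$, Lemma 1 gives
$$\mathcal E_t\ge\rho_+A-\rho_-A'\ge\mu(e^{-\eta B}A-A').$$
Since $\mathcal E_t\ge0$ and $K=e^{\eta B}/\lambda\ge e^{\eta B}/\mu$,
$$K\mathcal E_t\ge A-e^{\eta B}A'\ge A-A'-\eta B=F(f_t)-F(f^\star)-\eta B.$$
Together with (8), this proves (7).

**A typical time.** For every $t$,
$$f_t\mathbf1\{S_t\le0\}\le\min\{S_t,0\}-\min\{S_{t-1},0\}.$$
Telescoping gives $\sum_tf_t\mathbf1\{S_t\le0\}\le0$. Summing (7) therefore yields
$$\frac1T\sum_t\psi(m)\mathbf1\{S_t\le0\}\le\frac KT\sum_t\mathcal E_t+\eta B.$$

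**The final time.** If $S_T\le0$, let $t_0\ge1$ be minimal with $S_t\le0$ on $[t_0,T]$. Then $S_{t_0-1}\ge0$, so $\sum_{t=t_0}^Tf_t\le0$. Average (7) over this interval, whose length is at least $T-t+1$ for each $t$ in it. We obtain
$$\psi(m)\mathbf1\{S_T\le0\}\le K\sum_t\frac{\mathcal E_t}{T-t+1}+\eta B.$$

Finally, $\Delta(\bar f_t)\le\mathbb E_x[m\mathbf1\{y^\star S_t\le0\}]$. The function $\psi$ is convex and increasing, with $\psi(0)=0$. Integrating both bounds over $x$ and applying Jensen's inequality completes the proof. ∎

### B.3 Proof of Theorem 2

Put $\sigma=B\eta\sqrt{NT}=\zeta/(6\sqrt\Lambda)$. Then $4NB\eta\le4\sigma/\sqrt\Lambda\le1$. Let $\theta^\star$ minimize the CVaR over $\Theta$, with value $C^\star\le\log2$.

**Concentration.** By (5), each coordinate of $\hat u_t-u_t$ is a martingale with increments at most $4\sigma/\sqrt\Lambda$ and total variance at most $8\sigma^2$. It ever exceeds $\zeta$ in absolute value with probability at most $2e^{-\Lambda}$.

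Next, let
$$X_t=q_t^\top\hat L_t-C^\star-2g_t^\top(\theta_t-\theta^\star).$$
Convexity and $q_t^\top L(\theta^\star)\le C^\star$ give $\mathbb E_tX_t\le0$. Since $\|g_t\|_1\le1$, $X_t$ lies in an interval of length $12B$. By the maximal Azuma–Hoeffding inequality, all its partial sums are at most $9B\sqrt{T\Lambda}$, except with probability $e^{-\Lambda}$.

All these bounds hold on an event $\Omega$ of probability at least $1-1/T$.

**The potential and the CVaR.** For every $b\in\Theta$, projected gradient descent satisfies
$$g_t^\top(\theta_t-b)\le\frac{\|\theta_t-b\|^2-\|\theta_{t+1}-b\|^2}{2\gamma}+\frac\gamma2.\tag{9}$$
Hence $\sum_{s\le t}g_s^\top(\theta_s-\theta^\star)\le\frac52B\sqrt{MT}$. Summing (6) on $\Omega$ gives
$$\Phi(\hat u_{t+1})\le\eta t(C^\star-\log2)+\tfrac32\zeta+5\sigma+16\sigma^2.$$
Therefore $\Phi(u_{t+1})\le\eta t(C^\star-\log2)+4\zeta$. In particular, $R\le4\zeta$ and $K=O(1)$ on $\Omega$.

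By convexity, $L_i(\bar f_t)\le\log2+u_{t+1,i}/(\eta t)$. Lemma 3(f) with $n=k$ now gives
$$\hat{\mathbb C}^\alpha(\bar f_t)\le C^\star+\frac{4\zeta+\log(e/\alpha)}{\eta t}.$$
The complement of $\Omega$ contributes at most $2B/T$ to the expectation. This proves the first claim.

**Accuracy.** We use the dynamic regret argument of Zinkevich (2003). Let $b_t(x)$ be the log-odds of the labels in cell $x$ under $q(u_t)$, clipped to $[-B,B]$. Set $b_t(x)=0$ in empty cells. Clipping costs at most $\ell(B)\le e^{-B}$, so
$$\epsilon_t\le q(u_t)^\top\big(L(\theta_t)-L(b_t)\big)+e^{-B}.$$

Since $\operatorname{osc}(u_{t+1}-u_t)\le B\eta$, Lemma 3(d) gives $\|b_{t+1}-b_t\|_\infty\le2B\eta$. Replacing $b_t$ by $b_{t+1}$ thus increases a squared distance in $\Theta$ by at most $8B^2M\eta$. Summing (9) with $b=b_t$ gives
$$\frac1T\sum_tg_t^\top(\theta_t-b_t)\le\frac52B\sqrt{\frac MT}+\frac{4B^2M\eta}\gamma\le\frac52B\sqrt{\frac MT}+\zeta.$$
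The comparator $b_t$ is determined before round $t$. By convexity, the expected average of $q_t^\top(L(\theta_t)-L(b_t))$ is at most twice this bound.

By Lemma 3(d), replacing $q_t$ by $q(u_t)$ costs at most $B(e^{2\zeta}-1+2/T)$ in expectation. Hence
$$\frac1T\sum_t\mathbb E\epsilon_t=O\big(B\sqrt{M/T}+B\zeta+e^{-B}\big).$$
Apply Theorem 1 on $\Omega$, and use $\psi\le\log2$ on its complement. Restricting to $t>T/2$ costs a factor of at most two. ∎

### B.4 Proof of Theorem 3

Write $\omega=(\theta,v-\log2)$ and regard $J$ as a function of $\omega$, so that $J(0)=\log2$. After flipping labels within cells, we may assume that $\omega_1\ge0$. The stochastic subgradients $h_t$ have norm at most $D=2/\alpha$. Let $\omega^+$ be the positive part of $\omega$, and let $\omega^-=\omega-\omega^+$. Put $b=(\gamma^2T)^{1/4}$. We show that the failure probability tends to zero as $b\to0$.

**The iterates stay near their orthant.** In each cell, all examples of at least one label have loss at least $\log2$. Thus at least $N\mathrm{err}^\star>k$ examples do, and raising $v$ up to $\log2$ cannot increase $J$. Once $v\ge\log2$, setting a coordinate $\theta_x$ to zero removes its terms from $J$. Hence $J(\omega^+)\le J(\omega)$, and convexity gives $\mathbb E_t h_t^\top\omega_t^-\ge0$.

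Also $\|\omega_{t+1}^-\|\le\|\omega_t^--\gamma h_t\|$. So $\|\omega_t^-\|^2+\gamma^2D^2(T-t)$ is a nonnegative supermartingale, and
$$\Pr\Big(\max_{t\le T}\|\omega_t^-\|>b\Big)\le D^2b^2.\tag{10}$$

**The minimum is sharp.** For $q\in[0,1/k]^N$, identity (1) gives
$$J(\omega)-\log2\ge\Big(1-\sum_iq_i\Big)(v-\log2)-\frac12\sum_iq_iy_i\theta_{x_i}.$$
The coefficient vector of $\omega$ on the right is an affine function of $q$. It maps $\mathbb R^N$ onto $\mathbb R^{M+1}$, because every cell contains both labels. It vanishes at the probability vector given by (2), which is interior to the cube. Hence $J(\omega)-\log2\ge c_0\|\omega\|$ for some $c_0>0$.

The function $W(\omega)=b\sqrt{b^2+\|\omega\|^2}$ is 1-smooth and does not increase under the projection. By convexity of $J$,
$$\mathbb E_th_t^\top\nabla W(\omega_t)\ge\frac{c_0b\|\omega_t\|}{\sqrt{b^2+\|\omega_t\|^2}}\ge\frac{c_0}{\sqrt2}\min\{b,\|\omega_t\|\}.$$
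Telescoping $W$ gives
$$\gamma\,\mathbb E\sum_{t\le T}\min\{b,\|\omega_t\|\}\le\frac{\sqrt2}{c_0}\Big(b\|\omega_1\|+\frac{D^2b^4}2\Big).$$
With (10), this shows that $\gamma\sum_{t\le T}\|\omega_t^-\|\to0$ in probability.

**The initial segment dominates.** We have $\theta_{t,x}\ge\theta_{1,x}/2$ for $t\le1+\theta_{1,x}/(2\gamma D)$. At every later time,
$$\gamma\sum_{s\le t}\theta_{s,x}\ge\frac{\theta_{1,x}^2}{4D}-\gamma\sum_{s\le T}\|\omega_s^-\|.$$
With probability tending to one, the right side is positive for all $x$. ∎

### B.5 Proof of Theorem 4

Let $a_t$ and $\xi_t$ be the partial sums over $s<t$. Evaluating $a_t$ on the data, we have $\hat u_t=a_t+\xi_t-Z\beta_t/2$. Define
$$V_t=\Phi(\hat u_t)-q^{\star\top}\hat u_t+\|\theta_t\|^2/\kappa.$$

**Drift.** By convexity of the losses,
$$\mathbb E_t\|\theta_{t+1}\|^2\le\|\theta_t\|^2-\kappa\eta_t\big(q_t^\top L(\theta_t)-\log2\big)+\kappa^2\eta_t^2.$$
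By (1) and Assumption 1, there is $c_1>0$ such that on $\Theta$,
$$q^{\star\top}L(\theta)-\log2=\sum_iq_i^\star\log\cosh(\theta^\top x_i/2)\ge c_1\|\theta\|^2.$$
Combining these with (6) gives
$$\mathbb E_tV_{t+1}\le V_t-c_1\eta_t\|\theta_t\|^2+(16NB^2+\kappa)\eta_t^2.\tag{11}$$

**Boundedness.** Since $q^\star$ is in the relative interior of $\mathcal Q^\alpha$, we have $\operatorname{top}_k(u)-q^{\star\top}u\ge c_2\operatorname{osc}(u)$ for some $c_2>0$. Lemma 3(f) then gives $V_t\ge c_2\operatorname{osc}(\hat u_t)-\log(e/\alpha)$.

Thus $V_t$ is bounded below, and the last term in (11) is summable. By the theorem of Robbins and Siegmund (1971), almost surely $V_t$ converges and $\sum_t\eta_t\|\theta_t\|^2<\infty$.

It follows that $a_t$ converges, because $\log\cosh(m/2)\le m^2/8$. The martingale $\xi_t$ is bounded in $L^2$, so it converges too. Hence $\operatorname{osc}(Z\beta_t)$ is bounded. Since $q^{\star\top}Z=0$ and $Z$ is injective, $\beta_t$ is bounded.

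**The iterates vanish.** We have $\|\theta_{t+1}-\theta_t\|\le\kappa\eta_t$. If $\|\theta_t\|\ge b$, the norm stays at least $b/2$ over rounds whose step sizes total at least $b/(2\kappa)$. These rounds contribute at least $b^3/(8\kappa)$ to the tail of $\sum_s\eta_s\|\theta_s\|^2$. The tail tends to zero, so $\theta_t\to0$. In particular, the projection is eventually inactive.

**The limit.** Let $t'$ be minimal with $\sum_{t\le s<t'}\eta_s\ge1$. Uniformly over $s\in[t,t')$, we have $\beta_s-\beta_t\to0$ as $t\to\infty$. Using $\ell'(0)=-\frac12$ and Lemma 3(d),
$$\mathbb E_sg_s=-\tfrac14Z^\top q_s+o(1)=\tfrac12\nabla G(\beta_t)+o(1).$$
The martingale $\sum_s\eta_s(g_s-\mathbb E_sg_s)$ converges. Hence
$$\theta_{t'}-\theta_t=-\tfrac\kappa2\nabla G(\beta_t)+o(1),$$
and so $\nabla G(\beta_t)\to0$.

The second derivative of $k\Phi$ in direction $v$ is the variance of $\sum_{i\in I}v_i$ under the k-DPP. It is positive unless $v$ is constant. Since $Z\beta$ is nonconstant for $\beta\ne0$, $G$ is strictly convex. Every limit point of the bounded sequence $\beta_t$ is stationary, and is therefore the unique minimizer of $G$. ∎

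### B.6 Proof of Theorem 5

Constants below depend only on $P,B,\kappa,\delta$. We discard four events, each of probability at most $\delta/4$.

**Collapse.** The logistic maximum likelihood estimator $\hat\theta$ is consistent. So for large $N$, outside the first event, $\|\hat\theta-\theta^\circ\|\le1$ and $Z^\top Z/N\succeq\mathbb E[xx^\top]/2$. Let
$$q_i^\star\propto\frac1{1+\exp(z_i^\top\hat\theta)}.$$
The score equation gives $Z^\top q^\star=0$, and $1/C_0\le Nq_i^\star\le C_0$ for a constant $C_0$. Thus Assumption 1 holds for $\alpha\le1/(2C_0)$, and $c_1$ in (11) is bounded below by a constant.

**Bounds independent of $N$ and $\alpha$.** Given $u$, set
$$s_i=\tfrac12\operatorname{sign}(u_i-q^{\star\top}u),\qquad q_i'=q_i^\star(1+s_i-q^{\star\top}s).$$
Then $q'$ is a probability vector with entries at most $1/n$, where $n=\lfloor N/(2C_0)\rfloor\ge k$. Hence $\operatorname{top}_n(u)\ge q'^\top u$, and Lemma 3(f) gives
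$$\Phi(u)-q^{\star\top}u\ge\tfrac12\sum_iq_i^\star|u_i-q^{\star\top}u|-C.\tag{12}$$

Let $\beta=\lim_t\beta_t$ and $\hat u=a+\xi-Z\beta/2$. We have $V_1\le B^2/\kappa$, and the last terms in (11) sum to at most a constant. Sum (11), and apply (12), Fatou's lemma and Markov's inequality. Outside a second event,
$$\sum_t\eta_t\|\theta_t\|^2\le C,\qquad\sum_iq_i^\star|\hat u_i-q^{\star\top}\hat u|\le C.\tag{13}$$

By (5), each coordinate of $\xi_t$ has increments at most $4B\zeta/\log N$ and total variance at most $8B^2\zeta^2/\log N$. Freedman's inequality and a union bound give $\|\xi\|_\infty\le C\zeta$ outside a third event.

Now (13) gives $0\le a\le C$ and $\sum_iq_i^\star|z_i^\top\beta|\le C$. Moreover,
$$c\|\beta\|^2\le\sum_iq_i^\star(z_i^\top\beta)^2\le\|\beta\|\sum_iq_i^\star|z_i^\top\beta|.$$
Hence $\|\beta\|\le C$ and $\|\hat u\|_\infty\le C$.

**The estimating equation.** Let $w=e^{\hat u}$ and $\pi=kq(\hat u)$. Monotonicity and homogeneity give
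$$r(w)\ge\frac{N-k+1}k\min_iw_i\ge\frac c\alpha.$$
By Lemma 3(b), $r(w)\pi_i=w_i(1+O(\alpha))$. Theorem 4 gives $\sum_i\pi_iz_i=0$. Therefore the function
$$H(b)=\frac1N\sum_i\exp\big(a(x_i)-z_i^\top b/2\big)$$
satisfies $\|\nabla H(\beta)\|\le C(\alpha+\zeta)$. Its Hessian is at least $cI$ on the segment from $\beta$ to $\theta^\circ$. It remains to prove that $\|\nabla H(\theta^\circ)\|\le CN^{-1/2}$.

**The data-dependent offset.** We have
$$\nabla H(\theta^\circ)=-\frac1{2N}\sum_je^{a(x_j)}Y_j,\qquad Y_j=e^{-z_j^\top\theta^\circ/2}z_j.$$
The vectors $Y_j$ are bounded, and the logistic model gives $\mathbb E[Y_j\mid x_j]=0$. Since $a$ depends on the labels, we need a bound that is uniform in $a$.

For $\theta\in\Theta$ and $\|x\|\le2$, every $x$-derivative of $\log\cosh(\theta^\top x/2)$ of order $0,\dots,d+1$ is at most $C\|\theta\|^2$ in absolute value. By (13), the corresponding derivatives of $e^a$ are bounded by a constant.

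Multiply $e^a$ by a fixed smooth cutoff that equals one on the unit ball and is supported in the ball of radius two. The Fourier transform of the product is at most $C(1+\|\nu\|)^{-d-1}$ in absolute value. Fourier inversion gives
$$\|\nabla H(\theta^\circ)\|\le C\int_{\mathbb R^d}(1+\|\nu\|)^{-d-1}\Big\|\frac1N\sum_je^{\mathrm i\nu^\top x_j}Y_j\Big\|\,d\nu.$$
The right side no longer involves $a$. For each $\nu$, the summands are independent, bounded and centered, so its expectation is $O(N^{-1/2})$. Markov's inequality gives the required bound outside a fourth event. ∎
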